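\documentclass[10pt,journal,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb, cite, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Shan}{\operatorname{Cap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\expn}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\renewcommand{\vec}{\bm}

\begin{document}

\title{Adaptive Fingerprinting and Group Testing: Near-Tight Capacity Bounds for Arbitrary Known Tally Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fingerprinting against a known attack, or equivalently group testing with a known test function, when each segment may depend on all earlier outputs. The channel is memoryless and depends only on the tally $z$, the number of colluders holding a $1$. All $c$ colluders must be found, nobody is disconnected, and capacities are taken for fixed $c$ as the number of users grows.

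For every such channel $\vec{\theta}$ with binary output, monotone or not, we determine the adaptive capacity up to a factor $O((\log^* c)^2)$. It is given by $\Delta^2/c$, where $\Delta$ is the largest change of $\arcsin\sqrt{\theta_z}$ over a window of about one binomial standard deviation. The main tool is a feedback scheme that lets the data of one colluder move the tally by many units, although each colluder holds only one bit per segment.

On a window of width at most $u^{1/50}$ at distance about $u$ from the ends of the tally range, the scheme attains the Shannon capacity of the window up to $O(u^{-1/50})$, for any fixed finite output alphabet. For a fixed channel centered at a fixed fraction of the coalition, feedback is therefore asymptotically as good as full cooperation between the senders. Finally, for binary outputs, the largest possible gain from adaptivity is $\Theta(\sqrt{c})$ over the joint capacity and $\Theta(\log^2 c)$ over arbitrary independent inputs.
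\end{abstract}

\section{Introduction}

\subsection{Fingerprinting}

\IEEEPARstart{A}{distributor} who sends the same content to $n$ users can prepare two versions of each segment, so that the pattern of versions in a leaked copy points to its owner. A coalition of $c$ users can blur this trail by assembling a forgery from several copies~\cite{boneh98, tardos03}. If the content is a live stream, the forgery appears one segment at a time, and the distributor can use what he has seen to choose the next marks~\cite{fiat01}. We ask how much this feedback helps when the strategy of the coalition is known.

\subsection{Group testing}

The same question arises when $c$ defective items are to be found by testing pools~\cite{dorfman43}. In the classical model a single defective makes a pool positive. More generally, the chance of a positive result can be any function of the number of defectives in the pool. Feedback here means that the tests are run one after another.

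\subsection{Model}

We use the informed game of Laarhoven~\cite{laarhoven14decoders}, played in rounds. The coalition $\mathcal{C}$ is a uniformly random set of $c \geq 2$ out of $n$ users, and $c$ is known.

\subsubsection{Encoder}
In round $i = 1, \dots, \ell$ the distributor gives each user a bit. These bits may depend in any way on his own randomness and on $Y_1, \dots, Y_{i-1}$. No user is disconnected.

\subsubsection{Collusion channel}
The tally $Z_i$ is the number of colluders who received a $1$. Given $Z_i = z$ and everything before, the output $Y_i$ has a known distribution $W_z$. Outputs are binary unless stated otherwise, and we write $\theta_z = W_z(1)$. The vector $\vec{\theta} \in [0,1]^{c+1}$ is arbitrary. It need not be monotone or satisfy the marking assumption $\theta_0 = 0$, $\theta_c = 1$.

\subsubsection{Decoder}
After $\ell$ rounds the distributor names a set $\mathcal{C}'$. A rate $R$ is achievable if $\pr(\mathcal{C}' \neq \mathcal{C}) \to 0$ is possible with $\ell \leq (\log n)/R$ as $n \to \infty$. The \emph{adaptive capacity} $C^a$ is the supremum of the achievable rates. Here $\log$ has base $2$.

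\subsubsection*{Other capacities}
The \emph{joint capacity} $C^j$ is the maximum of $\frac{1}{c} I(Z;Y)$ over binomial tallies $Z \sim \Bin(c,p)$. Let $C^i$ be the same maximum over all sums of $c$ independent bits. Then $cC^i$ is the sum capacity, without feedback, of the multiple-access channel whose senders are the colluders. We have $C^j \leq C^i \leq C^a$, the second inequality by Lemma~\ref{lem:protocol} below.

\subsection{Related work}

Laarhoven computed simple and joint capacities for a range of attacks and noise models~\cite{laarhoven14capacities}, and analyzed log-likelihood decoders for every known $\vec{\theta}$~\cite{laarhoven14decoders}. Both papers end by asking about dynamic capacities. In particular, \cite{laarhoven14capacities} asks whether they exceed the static ones. We study this question for the informed game.

For classical group testing the adaptive capacity is one bit per test~\cite{baldassini13}. Cheng, Jaggi and Zhou~\cite{cheng21} studied monotone test functions with non-adaptive tests. Their sensitivity parameter uses windows of essentially the same widths as ours. Aldridge~\cite[Theorem~2]{aldridge12} states that, for every tally channel, adaptive tests obey the lower bound for i.i.d.\ tests of Atia and Saligrama~\cite{atia12}. That argument evaluates each mutual information at an i.i.d.\ input, which feedback need not produce, and Theorem~\ref{thm:gain} shows that the statement fails in this generality. Our upper bound uses the same genie, who reveals part of the coalition, but allows arbitrary inputs.

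Adaptive testing is closely related to multiple-access channels with feedback; see~\cite{florin21} for two defectives. Feedback can enlarge the capacity of such channels by making the inputs dependent~\cite{gaarder75, cover81}, but the dependence it can create is limited~\cite{hekstra89}. On Gaussian channels the gain is at most a factor two~\cite{thomas87}, and the symmetric Gaussian sum capacity is known~\cite{sula20}. No general formula is known. We are not aware of earlier bounds that come close to matching for all tally channels.

\subsection{Contributions and outline}

Call an integer interval $[z,z'] \subseteq [0,c]$ \emph{short} if
\begin{align}
(z' - z)^2 \leq u := \min\{z', c - z\}. \label{eq:short}
\end{align}
Every interval $[z,z+1]$ is short. Put $\psi_z = \arcsin\sqrt{\theta_z}$ and
\begin{align}
\Delta = \max\{|\psi_{z'} - \psi_z| : [z,z'] \text{ is short}\}. \label{eq:delta}
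\end{align}
We write $x \lesssim y$ or $x = O(y)$ if $x \leq Ky$ for an absolute constant $K$, and $\log^*$ is the iterated logarithm. Our main result, Theorem~\ref{thm:main}, says that every $\vec{\theta}$ satisfies
\begin{align}
\frac{\Delta^2}{c\,(\log^* c)^2} \lesssim C^a \lesssim \frac{\Delta^2}{c}.
\end{align}

The difficulty is in the lower bound. To use the difference between $\theta_z$ and $\theta_{z'}$, we would like the tally to take just these two values. A sum of independent bits cannot skip the values in between.

With feedback it can. Arrange $Q^2$ colluders in a square, each holding an unknown bit, and learn only the $2Q$ row and column sums. The other colluders in the row and column of $j$ then hold a number of zeros equal to a known constant plus \emph{twice} the bit of $j$. Thus $2Q$ measurements double the amplitude of all $Q^2$ bits. More directions give larger amplitudes.

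Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:amplifier} describes this amplifier. Section~\ref{sec:narrow} uses it to reach the full-cooperation capacity of narrow windows, and Section~\ref{sec:general} extends it to arbitrary channels. Section~\ref{sec:gain} finds the orders of the largest ratios $C^a/C^j$ and $C^a/C^i$.

\section{An upper bound for all channels}
\label{sec:upper}

\subsection{Basic estimates}

Relative entropy dominates the squared Hellinger distance, so
\begin{align}
I(Z;Y) \geq \expn \sum_y \Big(\sqrt{W_Z(y)} - \sqrt{\pr(Y = y)}\Big)^2. \label{eq:hellinger}
\end{align}
For binary outputs and any two tallies $z, z'$, the triangle inequality turns this into
\begin{align}
I(Z;Y) \gtrsim \min_{v \in \{z,z'\}} \pr(Z = v) \cdot (\psi_z - \psi_{z'})^2. \label{eq:twopoint}
\end{align}
The usual estimate for binomial coefficients~\cite[Lemma~17.5.1]{cover06} and the bound $\KL \leq \chi^2$ give, for $0 \leq k \leq N$ and $0 < p < 1$,
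\begin{align}
\pr(\Bin(N,p) = k) \geq \frac{1}{\sqrt{2N}} \exp\Big({-\frac{(k - Np)^2}{Np(1-p)}}\Big). \label{eq:binomial}
\end{align}
We also use Bernstein's inequality and Hoeffding's inequality, which holds for sampling without replacement as well~\cite{hoeffding63}.

The number $\Delta$ controls the channel over long distances too. Let
\begin{align*}
d(z,z') = |\sqrt{z} - \sqrt{z'}| + |\sqrt{c-z} - \sqrt{c-z'}|.
\end{align*}

\begin{lemma} \label{lem:lipschitz}
For all $z, z'$ we have $|\psi_z - \psi_{z'}| \lesssim \Delta(1 + d(z,z'))$.
\end{lemma}

\begin{IEEEproof}
The intervals $[a,b] = [i^2, i^2+i]$ and $[i^2+i, (i+1)^2]$ satisfy $(b-a)^2 \leq b$, and this property passes to integer subintervals. Their subintervals inside $[0,c/2]$ are therefore short. For $z < z' \leq c/2$ they split $[z,z']$ into $O(1 + \sqrt{z'} - \sqrt{z})$ short pieces. The upper half of the range is symmetric, and at most one unit step joins the two halves.
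\end{IEEEproof}

\subsection{Revealing half of the coalition}

A random half of the coalition predicts the tally to within a few short intervals, however the bits were assigned. This gives a bound of cut-set type.

\begin{theorem} \label{thm:upper}
Every $\vec{\theta}$ satisfies $cC^a \lesssim \Delta^2$.
\end{theorem}

\begin{IEEEproof}
If $\Delta = 0$ the channel is constant and $C^a = 0$. Otherwise let $G$ be a uniformly random subset of $\mathcal{C}$ of size $k = \lfloor c/2 \rfloor$. Let $\mathcal{H}_i$ consist of the distributor's randomness and $Y_1, \dots, Y_{i-1}$. Let $\hat{Z}_i$ be twice the number of ones held by $G$ in round $i$, which is a function of $(\mathcal{H}_i, G)$. Define
\begin{align*}
\pi_v(y) = \frac{W_v(y) + \Delta^2}{1 + 2\Delta^2}.
\end{align*}
If the error probability is $\eps$, Fano's inequality gives
\begin{align}
(1-\eps) \log\binom{n-k}{c-k} - 1 &\leq \sum_{i=1}^{\ell} I(\mathcal{C}; Y_i | \mathcal{H}_i, G) \nonumber \\
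&\leq \sum_{i=1}^{\ell} \expn \KL(W_{Z_i} \| \pi_{\hat{Z}_i}). \label{eq:fano}
\end{align}

Fix tallies $z$ and $v$. Put $a_y = W_z(y)$, $b_y = W_v(y) + \Delta^2$ and $t = \Delta + |\psi_z - \psi_v|$. Then $|\sqrt{a_y} - \sqrt{b_y}| \leq t$ and $\sqrt{b_y} \geq \Delta$. Using $\ln x \leq x - 1$ and Lemma~\ref{lem:lipschitz}, we get
\begin{align*}
\KL(W_z \| \pi_v) &\lesssim \sum_y \frac{(a_y - b_y)^2}{b_y} \leq 2t^2 \Big(2 + \frac{t}{\Delta}\Big)^2 \\
&\lesssim \Delta^2 (1 + d(z,v))^4.
\end{align*}

Given $(\mathcal{C}, \mathcal{H}_i)$, the set $G$ is still uniform, because it plays no part in the game. So given $Z_i = z$, the variable $\hat{Z}_i/2$ is hypergeometric, and the mean of $\hat{Z}_i$ is within $1$ of $z$. Hoeffding's inequality, applied to the $z$ holders of a one or to the $c-z$ holders of a zero, gives
\begin{align*}
\expn[(\hat{Z}_i - z)^4 | Z_i = z] \lesssim 1 + \min\{z, c-z\}^2.
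\end{align*}
Nonnegative integers satisfy $|\sqrt{a} - \sqrt{b}| \leq |a-b|/\sqrt{\max\{a,1\}}$, so $\expn\, d(Z_i, \hat{Z}_i)^4 \lesssim 1$. The right side of~\eqref{eq:fano} is thus $O(\ell \Delta^2)$. As $n \to \infty$ and $\eps \to 0$, the left side is at least $(1 - o(1)) \frac{c}{2} \log n$.
\end{IEEEproof}

\section{Amplifying a single colluder}
\label{sec:amplifier}

In this section and the next, the output alphabet may be any finite set $\mathcal{Y}$.

\subsection{From protocols to schemes}

In a \emph{protocol}, $c$ players hold independent symbols $A_1, \dots, A_c$ from finite sets. In each of $L$ rounds a referee chooses Boolean functions $\varphi_j$ and observes the channel output for the tally $\sum_j \varphi_j(A_j)$. His choices may depend on earlier outputs and on finitely many random choices of his own. The \emph{transcript} $\Pi$ consists of these random choices and the outputs.

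\begin{lemma} \label{lem:protocol}
Every protocol satisfies $cC^a \geq I(A_1, \dots, A_c; \Pi)/L$.
\end{lemma}

\begin{IEEEproof}
Write $I$ for the mutual information. We may assume $I > 0$, so that $W_z \neq W_{z+1}$ for some $z$. Fix $\eps > 0$ and place the users at random in $\lceil c^2/\eps \rceil$ bins. Except with probability $\eps$, the colluders land in different bins.

For each set of bins, give a $1$ to exactly the users in those bins. Repeat this often enough to recognize all the resulting output distributions among $W_0, \dots, W_c$, with total error probability $\eps$. A bin contains a colluder exactly when adding it to some set changes the distribution. So we find the $c$ occupied bins in a number of rounds that does not depend on $n$.

One run of the protocol is one use of a memoryless multiple-access channel with inputs $A_j$ and output $\Pi$. By the coding theorem for such channels~\cite[Section~15.3]{cover06}, the rates $I(A_j; \Pi | A_1, \dots, A_{j-1})$ can be approached simultaneously. They add up to $I$, so rotating the roles of the players gives each the rate $I/c$.

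Take such a code with $n$ messages per sender. Give the users in the $j$th occupied bin distinct random messages of sender $j$, and give zeros to the users in the other bins. In each round, a user in the $j$th occupied bin receives $\varphi_j$ of the current symbol of his code word. Decoding then identifies $\mathcal{C}$ after $(1 + o(1)) cL(\log n)/I$ rounds. Finally let $\eps$ tend to zero slowly with $n$.
\end{IEEEproof}

\subsection{Signed sums}
\label{sec:setup}

Fix a short interval $[z,z']$, with $u$ as in~\eqref{eq:short}. Exchanging the code symbols $0$ and $1$ reflects the tally range, so we may assume that $z + z' \leq c$ and $u = z'$. In all remaining lemmas we assume $u \geq u_0$, a large absolute constant. Since $2u \leq c + \sqrt{u}$, this gives $u \leq 0.6c$.

Let $q$ be the largest power of two with $q \leq \sqrt{u}/10$. Then $z' - z \leq 20q$. Call an integer $w$ \emph{central} if $|w - u| \leq 30q$, and \emph{near} if $|w - u| \leq 90q$.

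A \emph{signed sum} is an expression $T = \sum_j \pm \varphi_j(A_j)$ involving at most $4q^2 \leq u/25$ players, each at most once. For any integer $b$ with $|b - u| \leq u/4$, the referee can produce the tally $b + T$. Players with a minus sign send $1 - \varphi_j(A_j)$, and the players outside the sum send constants that make up the offset. All offsets used below satisfy $|b - u| \leq 100q + 2q^2 \leq u/4$.

\subsection{The amplifier}

Let $Q \leq q$ be a power of two, let $1 \leq M \leq Q$, and fix distinct $x_1, \dots, x_M \in \mathbb{F}_Q$. Label $Q^2$ players by the affine functions $j : \mathbb{F}_Q \to \mathbb{F}_Q$, and give them i.i.d.\ symbols $A_j \in \{0, \dots, M\}$. The other players hold no data. For $1 \leq k \leq M$ and $y \in \mathbb{F}_Q$ define the \emph{counts}
\begin{align*}
U_{k,y} = \#\{j : j(x_k) = y, \ A_j \geq k\}.
\end{align*}
For fixed $k$ these are independent binomials with $Q$ trials.

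\begin{lemma} \label{lem:amplifier}
Suppose the referee has estimates $\hat{U}_{k,y} \in [0,Q]$, with errors $e_{k,y} = \hat{U}_{k,y} - U_{k,y}$. For every central $w$ and every $j$ he can produce the \emph{amplified tally}
\begin{align}
Z_j = w + A_j + \Big\lfloor \sum_{k=1}^M e_{k,j(x_k)} \Big\rfloor. \label{eq:amplified}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $T_j$ count the pairs $(i,k)$ with $i \neq j$, $i(x_k) = j(x_k)$ and $A_i \geq k$. Two different affine functions agree in at most one point. Each player therefore occurs at most once, and $-T_j$ is a signed sum. Moreover,
\begin{align}
\sum_k U_{k,j(x_k)} = A_j + T_j. \label{eq:net}
\end{align}
Use $-T_j$ with the offset $w + \lfloor \sum_k \hat{U}_{k,j(x_k)} \rfloor$.
\end{IEEEproof}

For $A_j \in \{0,M\}$, equation~\eqref{eq:net} is the classical incidence identity behind the eigenvalue $-M$ of the graph of a net~\cite{bose63}. Its use here is that there are only $MQ$ counts for $Q^2$ symbols. It remains to learn the counts cheaply, through a channel that we do not choose.

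\section{Narrow windows}
\label{sec:narrow}

\subsection{Learning the counts}

The counts cannot always be identified, since the channel may be periodic. But an error that the channel cannot detect does no harm.

\begin{lemma} \label{lem:narrow}
Let $F$ map the near integers to a normed space. Suppose that for all $\eta, \eps \in (0,1]$, whenever $b + T$ is near, the referee can estimate $F(b+T)$ to within $\eta$, with failure probability $\eps$, in $P\eta^{-2}\ln(2/\eps)$ rounds. Let $Q = q$, let $M \leq q^{1/20}$, and let $w$ be central. Then $O(Pq^{1.9} \log q)$ rounds suffice to ensure that, with probability at least $1 - 1/q$, all $j$ satisfy
\begin{align*}
|Z_j - w| \leq q, \qquad \|F(Z_j) - F(w + A_j)\| \leq 2q^{-1/20}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Consider a count $U$ with mean $\mu$. For every integer $v$ with $|v - w| \leq q^{0.65}$, estimate $F(v + U - \lfloor \mu \rfloor)$ with $\eta = q^{-0.1}$ and $\eps = q^{-3}$. Choose an integer $\hat{U} \in [0,q]$ within $q^{0.55}$ of $\mu$ such that each $F(v + \hat{U} - \lfloor \mu \rfloor)$ is within $\eta$ of the corresponding estimate. If there is none, put $\hat{U} = 0$.

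There are at most $3q^{1.7}$ estimates in total, which gives the number of rounds. By Hoeffding's inequality and a union bound, with probability at least $1 - 1/q$ all estimates succeed and all counts are within $q^{0.55}$ of their means. On this event the true count is a valid choice, so each $\hat{U}$ is valid too. Each error $e = \hat{U} - U$ then satisfies $|e| \leq 2q^{0.55}$ and
\begin{align}
\|F(x + e) - F(x)\| \leq 2\eta \quad \text{if } |x - w| \leq \tfrac{1}{2} q^{0.65}. \label{eq:period}
\end{align}
Start at $w + A_j$ and add the $M$ errors in~\eqref{eq:amplified} one at a time. All intermediate points are within $3q^{0.6}$ of $w$, so~\eqref{eq:period} applies at each step. The total change in $F$ is at most $2\eta M \leq 2q^{-1/20}$.
\end{IEEEproof}

\subsection{Asymptotic code lengths}

Let $\Shan[z,z']$ be the maximum of $I(Z;Y)$ over \emph{all} distributions of $Z$ on $[z,z']$. The senders could reach this total rate if they shared their messages in advance.

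\begin{theorem} \label{thm:narrow}
Let the channel have any finite output alphabet $\mathcal{Y}$. If $z < z'$ and $z' - z \leq u^{1/50}$, where $u = \min\{z', c-z\}$, then
\begin{align*}
cC^a \geq \Shan[z,z'] - K u^{-1/50},
\end{align*}
where $K$ depends only on $|\mathcal{Y}|$.
\end{theorem}

\begin{IEEEproof}
In this proof constants may depend on $|\mathcal{Y}|$. By enlarging $K$ we may assume $u \geq u_0$. Then $M = z' - z \leq q^{1/20}$. Let $z + A_j$ have the distribution attaining $\Shan[z,z']$. Apply Lemma~\ref{lem:narrow} with $w = z$ and $F(v) = W_v$ in the $\ell_1$ norm. Empirical frequencies give $P = O(1)$. Then use each amplified tally once, obtaining outputs $Y_j$.

Given the symbols and the preparation, couple each $Y_j$ optimally, and independently over $j$, with a variable $Y_j'$ of distribution $W_{z + A_j}$. Then $\pr(Y_j \neq Y_j') \leq 3q^{-1/20}$. By Fano's inequality,
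\begin{align*}
I(\vec{A}; \vec{Y}) &\geq I(\vec{A}; \vec{Y}') - \sum_j H(Y_j' | Y_j) \\
&\geq q^2 \big(\Shan[z,z'] - O(q^{-1/25})\big).
\end{align*}
The protocol has $q^2(1 + O(q^{-1/20}))$ rounds. Lemma~\ref{lem:protocol} and $q \geq \sqrt{u}/20$ finish the proof.
\end{IEEEproof}

\begin{corollary} \label{cor:limit}
Fix $\alpha \in (0,1)$ and distributions $(W^*_v)_{v \in \mathbb{Z}}$ on a finite alphabet. Let $C^*$ be the Shannon capacity of $W^*$, the supremum being taken over finitely supported inputs. For the channels $W_z = W^*_{z - \lfloor \alpha c \rfloor}$ we have
\begin{align*}
\lim_{c \to \infty} cC^a = C^*.
\end{align*}
\end{corollary}

\begin{IEEEproof}
For large $c$, Theorem~\ref{thm:narrow} applies to any fixed interval of inputs of $W^*$. Conversely, the first line of~\eqref{eq:fano} with $k = 0$ gives $cC^a \leq C^*$.
\end{IEEEproof}

For example, let $\theta_z = \frac{1}{2}$ everywhere except at $z = \lfloor c/2 \rfloor$ and $z = \lfloor c/2 \rfloor + 2$, where it is $0$ and $1$. Bias-based codes obtain only $O(c^{-1/2})$ bits per segment. With feedback, $\ell \sim c \log n$ segments suffice.

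\section{Arbitrary channels}
\label{sec:general}

We return to binary outputs. The change $\Delta$ may be spread over a window of width $\sqrt{u}$, where Lemma~\ref{lem:narrow} is too expensive. We will split the window into ranges of scales, and in each range learn the counts only as accurately as needed.

\subsection{Normalization and smoothing}

Assume $\Delta > 0$, and let the interval $[z,z']$ of Section~\ref{sec:setup} attain the maximum in~\eqref{eq:delta}. Put
\begin{align*}
\gamma = \sqrt{cC^a}/\Delta, \qquad \gamma_0 = \sqrt{cC^i}/\Delta \leq \gamma.
\end{align*}
The vectors $(\cos\psi_z, \sin\psi_z)$ and $(\cos\psi_{z'}, \sin\psi_{z'})$ are at distance $2\sin(\Delta/2)$. Hence, for one of the outputs $y$, the function $f(v) = W_v(y)$ satisfies $|\sqrt{f(z)} - \sqrt{f(z')}| \geq \Delta/2$. Let $r$ be the larger of these two square roots and let $a = |f(z) - f(z')|$. Then $r \geq \Delta/2$ and $r\Delta/2 \leq a \leq r^2$.

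On $|v - u| \leq 100q$, Lemma~\ref{lem:lipschitz} shows that $\sqrt{f}$ varies by $O(\Delta)$. So on this range $f \lesssim r^2$, and the function $F = f/a$ varies by $O(1)$. Also $|F(z) - F(z')| = 1$.

For a power of two $s \leq q$, let $D_s$ be the difference of two independent uniform variables on $\{0, \dots, s-1\}$. Put $F_s(w) = \expn F(w + D_s)$, so that $F_1 = F$. For powers of two $s \leq S \leq q$,
\begin{align}
F_S(w) = \expn F_s(w + sD_{S/s}). \label{eq:average}
\end{align}
Write $\nabla F_s(w) = F_s(w+1) - F_s(w)$. This is $1/s$ times an average of differences of values of $F$. The second difference of $F_s$ at $w$ is $(F(w+s) - 2F(w) + F(w-s))/s^2$. So for near $w$,
\begin{align}
|\nabla F_s(w)| \lesssim \frac{1}{s}, \quad |\nabla F_s(w) - \nabla F_s(w-1)| \lesssim \frac{1}{s^2}. \label{eq:smooth}
\end{align}

To estimate $F_s(b+T)$, the referee repeats the tally with a fresh copy of $D_s$ added to the offset each time, and divides the frequency of $y$ by $a$. If $b + T$ is near, each trial has variance $O(r^2)$. By Bernstein's inequality, accuracy $\eta \leq 1$ with failure probability $\eps$ then costs
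\begin{align}
O\big(\eta^{-2} \Delta^{-2} \ln(2/\eps)\big) \text{ rounds}. \label{eq:cost}
\end{align}

\subsection{Single scales and small scales}

Independent inputs suffice for any one scale.

\begin{lemma} \label{lem:independent}
If $w$ is central and $|t| \leq s$, then $|F_s(w+t) - F_s(w)| \lesssim \gamma_0$.
\end{lemma}

\begin{IEEEproof}
Let $Z = w - 2s^2 + \Bin(4s^2, \frac{1}{2})$ and $J = [w - 2s, w + 2s]$. By~\eqref{eq:binomial}, $\pr(Z = v) \gtrsim 1/s$ on $J$. Let $f_0$ be the point of $[\min_J f, \max_J f]$ closest to $\expn f(Z)$. From $f \lesssim r^2$ and~\eqref{eq:hellinger} we get
\begin{align*}
\frac{1}{s} \sum_{v \in J} (f(v) - f_0)^2 \lesssim r^2 I(Z;Y) \leq r^2 \Delta^2 \gamma_0^2.
\end{align*}
The variable $D_s$ lies in $(-s,s)$ and takes each value with probability at most $1/s$. So both $aF_s(w)$ and $aF_s(w+t)$ are within $O(r\Delta\gamma_0)$ of $f_0$. Divide by $a \geq r\Delta/2$.
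\end{IEEEproof}

The next lemma converts a prepared amplifier into a bound on $\gamma$.

\begin{lemma} \label{lem:readout}
Let the $A_j$ be uniform on $\{0,M\}$, let $w$ be central, and let $g = |F_s(w+M) - F_s(w)| > 0$. Suppose that after $O(Q^2/\Delta^2)$ rounds the following holds with probability at least $0.99$ for a uniformly random $j$: the tally $Z_j$ is near and $|F_s(Z_j) - F_s(w + A_j)| \leq g/8$. Then $g \lesssim \gamma$.
\end{lemma}

\begin{IEEEproof}
Estimate every $F_s(Z_j)$ to within $\min\{g/8, 1\}$ with failure probability $0.01$. Since $g \lesssim 1$, the whole protocol has $O(Q^2/(g\Delta)^2)$ rounds by~\eqref{eq:cost}. Choosing the closer of $F_s(w)$ and $F_s(w+M)$ recovers $A_j$ with average error probability at most $0.02$. The symbols are independent, so Fano's inequality gives $I(\vec{A}; \Pi) \geq Q^2/2$. By Lemma~\ref{lem:protocol}, $cC^a \gtrsim g^2\Delta^2$.
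\end{IEEEproof}

By~\eqref{eq:cost}, Lemma~\ref{lem:narrow} applies to $F$ with $P = O(\Delta^{-2})$. It supplies the hypothesis of Lemma~\ref{lem:readout} for $s = 1$ whenever $g \geq 16q^{-1/20}$. So for central $w$ and $1 \leq M \leq q^{1/20}$,
\begin{align}
|F(w+M) - F(w)| \leq O(\gamma) + 16q^{-1/20}. \label{eq:bottom}
\end{align}

\subsection{Large scales}

If $F_s$ has a noticeable slope somewhere, then it is monotone nearby and can serve as a ruler. We use this ruler on larger and larger combinations of the counts. Random signs followed by a Hadamard transform, as in~\cite{ailon09}, keep the combinations within its range.

\begin{lemma} \label{lem:large}
There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda \geq \Lambda_0$, and let $s$ and $Q$ be powers of two with
\begin{align}
\Lambda^5 \sqrt{Q} \leq s \leq Q \leq \min\{q, 2^{\Lambda} s\}. \label{eq:conditions}
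\end{align}
Suppose that $|\nabla F_s(w_1)| \geq 1/(\Lambda s)$ for some central $w_1$. Then for all central $w$ and $1 \leq M \leq Q/\Lambda^{17}$,
\begin{align*}
|F_s(w+M) - F_s(w)| \leq O(\gamma) + 1/\Lambda.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Call the left side $g$ and assume $g \geq 1/\Lambda$. Let the $A_j$ be uniform on $\{0,M\}$. We verify the hypothesis of Lemma~\ref{lem:readout}. Put $\rho = s/\Lambda^2$ and $\tau = s/\Lambda^5$. By~\eqref{eq:conditions},
\begin{align}
\sqrt{Q} \leq \tau \leq Q, \qquad Q/\tau \leq \Lambda^5 2^{\Lambda}. \label{eq:tau}
\end{align}

\emph{Step 1: the ruler.}
By~\eqref{eq:smooth}, within distance $2\rho$ of $w_1$ the difference $\nabla F_s$ has constant sign and absolute value at least $1/(2\Lambda s)$.

Let $T$ be a signed sum, possibly shifted by a known integer, and let $\hat{T}$ be a real estimate of it. A \emph{reading} estimates $F_s(w_1 + T - \lfloor \hat{T} \rfloor)$ to within $\Lambda^{-7}$, with failure probability $\exp(-\Lambda^2)$. It returns the integer $T' \in [\hat{T} - \rho, \hat{T} + \rho]$ for which $F_s(w_1 + T' - \lfloor \hat{T} \rfloor)$ is closest to the result. If $|T - \hat{T}| \leq \rho$ and the estimate succeeds, then
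\begin{align*}
|T' - T| \leq 2\Lambda^{-7} \cdot 2\Lambda s \leq \tau.
\end{align*}
A reading takes $O(\Lambda^{16}/\Delta^2)$ rounds. The distribution of $T'$ depends only on the values of $T$ and $\hat{T}$.

\emph{Step 2: estimating the counts.}
We treat each $k$ separately, with fresh randomness. The variables $V_y = U_{k,y} - Q/2$ are independent and symmetric. Start with $\hat{V}_y = 0$. Let $B_0$ be the largest power of two with $B_0 \leq \tau^2/Q$, so that $1 \leq B_0 \leq Q$.

There is one stage for each $B = B_0, 2B_0, \dots, Q$. In this stage the indices $y$ are split into blocks of size $B$. After the first stage, each block is the union of two blocks of the previous stage. For each block, take a $B \times B$ Hadamard matrix $\mathbf{H}$ and a diagonal matrix $\mathbf{S}$ of fresh random signs, and set
\begin{align*}
\vec{T} = \mathbf{H}\mathbf{S}\vec{V}, \qquad \hat{\vec{T}} = \mathbf{H}\mathbf{S}\hat{\vec{V}},
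\end{align*}
with the vectors restricted to the block. Different $y$ involve disjoint sets of players, so every entry of $\vec{T}$ is a shifted signed sum. Read all $B$ entries. Replace $\hat{\vec{V}}$ by $(\mathbf{H}\mathbf{S})^{-1}\vec{T}'$, and truncate its entries to $[-Q/2, Q/2]$.

Truncation cannot increase the error, and $\mathbf{H}\mathbf{S}/\sqrt{B}$ is orthogonal. The new error on the block therefore satisfies
\begin{align}
\|\hat{\vec{V}} - \vec{V}\|^2 \leq \frac{1}{B} \|\vec{T}' - \vec{T}\|^2. \label{eq:parseval}
\end{align}
By~\eqref{eq:tau} there are $O(\Lambda)$ stages, each with $Q$ readings. All $M$ values of $k$ together take $O(MQ\Lambda^{17}/\Delta^2) = O(Q^2/\Delta^2)$ rounds.

\emph{Step 3: the error in the counts.}
Call a block \emph{accurate} if its squared error after its stage is at most $2\tau^2$. Consider a block after the first stage. Condition on the symbols and on all earlier stages, and suppose that both halves of the block were accurate. Hoeffding's inequality over the signs gives, for each entry,
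\begin{align*}
\pr(|T - \hat{T}| > t) \leq 2\exp(-t^2/(8\tau^2)).
\end{align*}
In the first stage the same bound holds unconditionally, since $T - \hat{T}$ is then a sum of $B_0 Q \leq \tau^2$ independent terms $\pm\frac{1}{2}$.

As $\rho/\tau = \Lambda^3$, a reading has $|T' - T| > \tau$ with probability at most $2\exp(-\Lambda^2)$. We always have $|T' - T| \leq \rho + |T - \hat{T}|$, which has fourth moment $O(\rho^4)$. By the Cauchy--Schwarz inequality, readings with $|T' - T| > \tau$ contribute $O(\rho^2 \exp(-\Lambda^2/2))$ in expectation to the right side of~\eqref{eq:parseval}. The other readings contribute at most $\tau^2$. By Markov's inequality, the block fails to be accurate with probability $O(\Lambda^6 \exp(-\Lambda^2/2))$.

For each $k$ there are at most $2Q/B_0 \leq 4Q^2/\tau^2$ blocks. By~\eqref{eq:tau} and a union bound, all of them are accurate except with probability $\exp(-\Lambda^2/4)$.

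Let $\vec{e}_k = (e_{k,y})_y$ be the final error vector. In the stage with block size $B$, the error norm grows by at most $\rho\sqrt{Q/B}$, because $|T' - \hat{T}| \leq \rho$. Summing over the stages shows that, in every case, $\|\vec{e}_k\| \leq \|\vec{V}\| + 5\Lambda^3 Q$. Since $\expn\|\vec{V}\|^4 \leq Q^4$, the Cauchy--Schwarz inequality and~\eqref{eq:tau} give
\begin{align}
\expn\|\vec{e}_k\|^2 \leq 2\tau^2 + 36\Lambda^6 Q^2 \exp(-\Lambda^2/8) \leq 3\tau^2. \label{eq:energy}
\end{align}

Now fix $y$, and negate $V_y$ together with the random sign attached to $y$ in every stage. This preserves the joint distribution of the $V$'s and the signs. By induction over the stages it leaves all values $T$, $\hat{T}$ and $T'$ unchanged, and it negates $e_{k,y}$ alone. Hence the entries of $\vec{e}_k$ are uncorrelated with mean zero. Their average $\bar{e}_k$ satisfies
\begin{align}
\expn\, \bar{e}_k^{\,2} \leq 3\tau^2/Q^2. \label{eq:mean}
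\end{align}

\emph{Step 4: the amplified tallies.}
For a uniformly random $j$ and $k \neq k'$, the pair $(j(x_k), j(x_{k'}))$ is uniform on $\mathbb{F}_Q^2$. By~\eqref{eq:energy} and~\eqref{eq:mean},
\begin{align*}
\expn\Big(\sum_k e_{k,j(x_k)}\Big)^2 &= \sum_k \frac{\expn\|\vec{e}_k\|^2}{Q} + \sum_{k \neq k'} \expn\, \bar{e}_k \bar{e}_{k'} \\
&\leq 3\tau^2 \Big(\frac{M}{Q} + \frac{M^2}{Q^2}\Big) \leq \tau^2.
\end{align*}
So with probability at least $0.99$ we have $|Z_j - w - A_j| \leq 11\tau$. Then $Z_j$ is near, and~\eqref{eq:smooth} gives $|F_s(Z_j) - F_s(w + A_j)| \lesssim \Lambda^{-5}$. For large $\Lambda_0$ this is at most $g/8$, so Lemma~\ref{lem:readout} applies.
\end{IEEEproof}

\subsection{Asymptotic code lengths}

Near the top of the window, one application of Lemma~\ref{lem:large} takes us from the scale $q/R$ to the scale $q/(\log R)^{O(1)}$. This is where the iterated logarithm comes from.

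\begin{theorem} \label{thm:main}
For every $c \geq 2$ and every $\vec{\theta} \in [0,1]^{c+1}$,
\begin{align*}
\frac{\Delta^2}{c\,(\log^* c)^2} \lesssim C^a \lesssim \frac{\Delta^2}{c}.
\end{align*}
If the maximum in~\eqref{eq:delta} is attained with $z' - z \leq \sqrt{u}/\log(2u)$, then the factor $(\log^* c)^2$ can be omitted.
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper}, and we may assume $\Delta > 0$. If $u < u_0$, some unit step in $[z,z']$ changes $\psi$ by at least $\Delta/\sqrt{u_0}$. One uniform bit and $c-1$ constant bits then give $cC^i \gtrsim \Delta^2$ by~\eqref{eq:twopoint}. So let $u \geq u_0$.

We define powers of two $s_1 < s_2 < \dots$, writing $R_i = q/s_i$ and $\Lambda_i = (\log R_i)^2$. Let $R_*$ be a large absolute constant, chosen after $\Lambda_0$ and before $u_0$. All roundings below are down to a power of two. Start with $s_1 = q^{1/20}$, rounded.
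\begin{itemize}
\item While $s_i < q^{2/3}$, take $Q_i = s_i^{3/2}$ and $s_{i+1} = s_i^{5/4}$, both rounded. There are at most $15$ such steps.
\item After that, while $R_i \geq R_*$, take $Q_i = q$ and $s_{i+1} = q/\Lambda_i^{17}$, rounded. Then $R_{i+1} \leq 2(\log R_i)^{34} \leq \sqrt{R_i}$. Two such steps take $R_i$ below $\log R_i$, so there are $O(\log^* c)$ of them.
\end{itemize}
For large $R_*$ and $u_0$, every step has $\Lambda_i \geq \Lambda_0$ and $s_{i+1} \leq Q_i/\Lambda_i^{17}$. Also, \eqref{eq:conditions} holds with $Q_i$ and $\Lambda_i$ for all $s \in [s_i, s_{i+1}]$.

Fix $w_0 \in \{z,z'\}$. We claim that every step satisfies
\begin{align}
|F_{s_{i+1}}(w_0) - F_{s_i}(w_0)| \leq O(\gamma) + \frac{2}{\log R_i}. \label{eq:rung}
\end{align}
Let $s$ be the smallest power of two in $[s_i, s_{i+1})$ with $|F_{2s}(w_0) - F_s(w_0)| \geq 1/\Lambda_i$, or $s = s_{i+1}$ if there is none. There are at most $\log R_i$ doublings from $s_i$ to $s$, so $|F_s(w_0) - F_{s_i}(w_0)| \leq 1/\log R_i$. This proves the claim if $s = s_{i+1}$.

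Otherwise, by~\eqref{eq:average}, $F_{2s}(w_0)$ is an average of $F_s$ at $w_0$ and $w_0 \pm s$. So $|\nabla F_s| \geq 1/(\Lambda_i s)$ at some central point, and Lemma~\ref{lem:large} applies. It shows that $F_s$ is within $O(\gamma) + 1/\Lambda_i$ of $F_s(w_0)$ at every point within distance $s_{i+1}$ of $w_0$. By~\eqref{eq:average}, $F_{s_{i+1}}(w_0)$ is an average of such values. This proves~\eqref{eq:rung}.

In the same way, \eqref{eq:bottom} bounds $|F_{s_1}(w_0) - F(w_0)|$ by $O(\gamma) + 16q^{-1/20}$. After the last step, at most $\log R_*$ doublings lead to $q$, and each changes the value by $O(\gamma)$ by Lemma~\ref{lem:independent}. The terms without $\gamma$ add up to at most
\begin{align*}
16q^{-1/20} + \frac{90}{\log q} + \frac{4}{\log R_*} \leq \frac{1}{4}.
\end{align*}
Thus $|F_q(w_0) - F(w_0)| \leq O(\gamma \log^* c) + \frac{1}{4}$ for both choices of $w_0$. Twenty applications of Lemma~\ref{lem:independent} give $|F_q(z) - F_q(z')| \lesssim \gamma$. Therefore
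\begin{align*}
1 = |F(z) - F(z')| \leq O(\gamma \log^* c) + \tfrac{1}{2},
\end{align*}
which is the lower bound.

Finally suppose that $z' - z \leq \sqrt{u}/\log(2u)$. If there are fewer than four steps of the second kind, the argument above already gives $\gamma \gtrsim 1$. Otherwise stop after four of them, at a scale $s \geq q/\log\log q \geq z' - z$. Lemma~\ref{lem:independent} gives $|F_s(z) - F_s(z')| \lesssim \gamma$. Only $O(1)$ steps were used, so again $\gamma \gtrsim 1$.
\end{IEEEproof}

\section{The gain from adaptivity}
\label{sec:gain}

Feedback helps in two ways. It lets the distributor tell the colluders apart, which raises $C^j$ to $C^i$. It also lets him make their bits dependent, which raises $C^i$ to $C^a$.

\begin{theorem} \label{thm:gain}
As $c \to \infty$, with suprema over all non-constant $\vec{\theta} \in [0,1]^{c+1}$,
\begin{align*}
\sup_{\vec{\theta}} \frac{C^a}{C^j} = \Theta(\sqrt{c}), \qquad \sup_{\vec{\theta}} \frac{C^a}{C^i} = \Theta(\log^2 c).
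\end{align*}
The same holds if $\vec{\theta}$ must satisfy the marking assumption.
\end{theorem}

\begin{IEEEproof}
Let $[z,z']$ attain $\Delta$, with $z + z' \leq c$, and take $p = (z + z')/(2c)$. Then $cp(1-p) \geq z'/4 \geq (z'-z)^2/4$. By~\eqref{eq:binomial}, both $z$ and $z'$ have probability $\gtrsim c^{-1/2}$ under $\Bin(c,p)$. So~\eqref{eq:twopoint} gives $cC^j \gtrsim \Delta^2/\sqrt{c}$.

If $u \geq u_0$, apply Lemma~\ref{lem:independent} to every doubling from $1$ to $q$, at both $z$ and $z'$, and then between $z$ and $z'$ at scale $q$. This gives $1 \lesssim \gamma_0 \log c$. For $u < u_0$ we saw that $\gamma_0 \gtrsim 1$. Hence $cC^i \gtrsim \Delta^2/\log^2 c$. Theorem~\ref{thm:upper} now gives both upper bounds.

For the lower bounds we add a peak to the interleaving attack. With $z_0 = \lfloor c/2 \rfloor$, let
\begin{align*}
\theta_z = \frac{z}{c} + \frac{\beta(z)}{4}, \quad \beta(z) = \Big(1 - \frac{\ln(1 + |z - z_0|)}{\ln(1 + M)}\Big)_+,
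\end{align*}
where $M = 1$ or $M = \lfloor (c/3)^{1/50} \rfloor$. For large $c$ the marking assumption holds. Theorem~\ref{thm:narrow}, applied to $[z_0, z_0 + M]$, gives $cC^a \gtrsim 1$.

Let $Z$ be a sum of $c$ independent bits, with mean $\mu = cp$ and variance $\sigma^2 \leq cp(1-p)$. We may assume $\sigma > 0$. With $\bar{\theta} = \expn\theta_Z$, the bound $\KL \leq \chi^2$ gives
\begin{align*}
I(Z;Y) \lesssim \frac{\var\theta_Z}{\bar{\theta}(1 - \bar{\theta})}.
\end{align*}
If $|p - \frac{1}{2}| > \frac{1}{8}$, then $\pr(\beta(Z) > 0) \lesssim \sigma^2/c^2$ by Chebyshev's inequality. Both $\var\theta_Z$ and $|\bar{\theta} - p|$ are then $O(p(1-p)/c)$, so $I(Z;Y) \lesssim 1/c$. Otherwise $\bar{\theta} \in [\frac{3}{8}, \frac{7}{8}]$ and
\begin{align}
I(Z;Y) \lesssim 1/c + \var\beta(Z). \label{eq:peak}
\end{align}

The distribution of $Z$ is unimodal with a mode within $1$ of $\mu$~\cite{darroch64}, and its point probabilities are $O(1/\sigma)$~\cite{baillon16}. Together these facts give
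\begin{align}
\pr(Z = k) \lesssim \frac{1}{1 + \sigma + |k - \mu|}. \label{eq:point}
\end{align}
For $M = 1$ and binomial $Z$ with $|p - \frac{1}{2}| \leq \frac{1}{8}$, we get $\var\beta(Z) \leq \pr(Z = z_0) \lesssim c^{-1/2}$. So $cC^j \lesssim c^{-1/2}$.

For the larger $M$, put $L = 1 + \sigma + |z_0 - \mu|$ and $X = (1 + |Z - z_0|)/L$. Then $\expn X \leq 1$. For $\eps \leq \frac{1}{2}$, the event $X \leq \eps$ involves at most $2\eps L$ values of $Z$, each of probability $O(1/L)$ by~\eqref{eq:point}. So $\pr(X \leq \eps) \lesssim \eps$, and it follows that $\expn \ln^2 X \lesssim 1$. As a function of $\ln X$, the peak $\beta(Z)$ is Lipschitz with constant $1/\ln(1+M)$. Hence $\var\beta(Z) \lesssim 1/\log^2 c$, and~\eqref{eq:peak} gives $cC^i \lesssim 1/\log^2 c$.
\end{IEEEproof}

\section{Discussion}

\subsection{Fingerprinting and group testing}

For a known tally channel with binary output, the optimal adaptive code length is $c\Delta^{-2}\log n$, up to a factor $O((\log^* c)^2)$. The number $\Delta$ can be read off from $\vec{\theta}$ without optimizing over encoders. For the interleaving attack $\Delta^2$ has order $1/c$, so finding all colluders without disconnecting any still takes $\Omega(c^2 \log n)$ segments. For other attacks, feedback saves a factor of order $\sqrt{c}$ over joint decoding, and it never saves more.

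\subsection{Multiple-access channels}

In the scheme of Cover and Leung~\cite{cover81}, the senders cooperate after decoding each other's messages. In our scheme they need only know a small number of public counts. The protocol of Theorem~\ref{thm:narrow} uses no randomness of the referee, so senders who see the outputs can run it themselves. Corollary~\ref{cor:limit} therefore also gives the limiting feedback sum capacity of these multiple-access channels.

\section{Open problems}

\subsection{Removing the iterated logarithm}

We have not shown that $C^a = \Theta(\Delta^2/c)$ for every channel. The loss occurs only on scales within a logarithmic factor of $\sqrt{u}$, where the counts are nearly as numerous as the colluders. We do not know whether it is necessary. We also do not know the largest exponent that can replace $1/50$ as the window width in Theorem~\ref{thm:narrow}.

\subsection{Practical schemes}

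Our constants are large, $n$ tends to infinity before $c$, and Lemma~\ref{lem:protocol} does not provide an efficient decoder. It would be useful to have an amplifier that helps for moderate $c$, or when $c$ grows as a power of $n$.

\subsection{Disconnecting colluders}

Dynamic traitor tracing also allows the distributor to remove users as they are identified~\cite{laarhoven13tit}. The channel then changes with the size of the coalition, and the order in which colluders are found matters. Our results do not determine the informed capacity of that game.

\end{document}
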